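# Time Series Clustering

Claude

*Autonomous unpublished manuscript*

## The minimax rate of Hartigan consistency for noisy multivariate time series

# Abstract

A time series is usually smoothed before it is clustered. Waltz (2024) showed that DBSCAN remains consistent when it is applied in this way to $n$ multivariate series, each observed with noise at $m$ times. This paper determines, up to constants and for all relative sizes of $n$ and $m$, how shallow a density valley can be for the clusters on its two sides to be separated. The answer has four regimes, and it is attained by DBSCAN with a bias-corrected rule for core points. For short series, the earlier rate $(\log n/m)^{1/6}$ improves to $(\log n/m)^{1/3}$. No method that sees only the kernel-smoothed values can improve on $(\log n/m)^{1/4}$.

# 1. Introduction and Motivation

Suppose that firms are to be grouped by the paths of their profits, employment and capital. Two things limit what can be learned: the number $n$ of firms, and the number $m$ of noisy records for each firm. The first limitation is well understood from static clustering. Much less is known about the second, or about how the two interact.

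Waltz (2024) evaluates each $s$-variate series at $d$ times, which gives a point in dimension $D=sd$, and assumes that these points have a Lipschitz density. His main result is the Hartigan consistency of DBSCAN at rate $(\log n/n)^{1/(D+2)}$, with an extension to points estimated by kernel smoothing. For $m$ polynomial in $n$, optimising the DBSCAN radius in his Theorems 5.2.1 and 5.3.2 gives the error

$$\left(\frac{\log n}{n}\right)^{\frac1{D+2}}+\left(\frac{\log n}{m}\right)^{\frac16}.\tag{1}$$

To state the optimal rate, write $\ell=\log n$ and

$$r_1=\Big(\frac{\ell}{n}\Big)^{\frac1{D+2}},\qquad r_2=\Big(\frac{\ell}{nm}\Big)^{\frac1{D+6}},\qquad r_3=\Big(\frac{\ell}{m}\Big)^{\frac13},\qquad r_4=\frac{\bar r}{H^{4/3}},$$

where $\bar r=(\ell^2/m)^{1/3}$ and $H=\log(e+\bar r/r_2)$. Put

$$\rho=\max\{r_1,r_2,r_3,r_4\}.\tag{2}$$

We prove three results.

1. A bias-corrected DBSCAN recovers the whole cluster tree to precision $O(\rho)$. It does not need to know the distribution of the noise.
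2. No method attains a smaller order than $\rho$, even for Gaussian noise of known variance. All the logarithmic factors are therefore exact.
3. Every method based only on the smoothed points is limited to $(\ell/m)^{1/4}$, whatever the bandwidth. The rate (2) thus cannot be reached by a better analysis of the original algorithm.

Section 2 discusses earlier work. Sections 3 and 4 give the definitions and the model, Section 5 states the results, and Section 6 applies them to the choice of $m$. The proofs follow the conclusion.

# 2. Review of relevant literature

## 2.1 Consistency results for density clustering

Consistency for the cluster tree goes back to Hartigan (1981). Chaudhuri *et al.* (2014) gave finite-sample upper and lower bounds, and Eldridge *et al.* (2015) strengthened the criterion to exclude spurious splits. DBSCAN (Ester *et al.*, 1996) was analysed by Sriperumbudur and Steinwart (2012) and by Wang *et al.* (2019). For directly observed points with a Lipschitz density, the latter obtain the rate $r_1$ and show that it is minimax up to logarithms. We use their notion of separation, and their idea of running DBSCAN with another density estimate in place of the neighbour count.

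Balakrishnan *et al.* (2013) recover the tree of a latent sample when the noise is small enough relative to the separation. Neither they nor Waltz (2024) give a minimax lower bound for the effect of noise.

## 2.2 Estimation from noisy individual series

Cai and Yuan (2011) found the phase transition in $(n,m)$ for the mean curve. The distribution of estimated individual parameters is studied by Castillo and Loubes (2009) and Okui and Yanagi (2020), and its minimax theory in a binomial model by Lee and Kennedy (2026). In these three papers each individual parameter can be estimated at essentially the parametric rate. The value of a Lipschitz curve cannot, and its smoothing bias may depend arbitrarily on the curve.

Our proofs build on several known devices.

- Estimating the terms of a Taylor expansion from independent subsamples is as in Koltchinskii and Li (2023).
- Keeping only products of low total resolution is the sparse-grid principle of Smolyak (1963). A version of it is used for nonlinear functionals by Robins *et al.* (2008).
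- The median of means is due to Nemirovsky and Yudin (1983).
- The lower bound combines a thin ridge cut at an unknown place (Chaudhuri *et al.*, 2014) with moment matching (Lepski *et al.*, 1999).

What we add is a truncation tuned to each order of the expansion, and a multiscale random curve which shows that this truncation is optimal.

# 3. Preliminaries

## 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for the closed ball and $e_1$ for the first unit vector. For a tuple $\mathbf j$ of non-negative integers, $|\mathbf j|$ is its sum. The $k$-th derivative $\nabla^kK(v)$ is regarded as a $k$-linear form. Positive constants $C,c'$ may change from line to line and depend only on the parameters $s,d,l_f,l_p,\omega,\sigma$ of Section 4.

## 3.2 Density clustering

For a density $p$ on $\mathbb R^D$, let $L(\lambda)=\{x\in\mathbb R^D:p(x)\ge\lambda\}$. A *hierarchy* is a family of non-empty subsets of $\{1,\dots,n\}$, called clusters, any two of which are nested or disjoint. It has at most $2n$ members. Let $x_1,\dots,x_n$ be drawn from $p$. In our problem these points are not observed.

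**Definition 3.2.1** (after Wang *et al.*, 2019). *Connected sets $A,A'$ are $\epsilon$-separated if they lie in different components of $L(\lambda-\epsilon)$, where $\lambda=\inf_{A\cup A'}p$. A hierarchy is $\epsilon$-accurate if, for every $\epsilon$-separated pair in which both sets contain sample points, $\{i:x_i\in A\}$ and $\{i:x_i\in A'\}$ are contained in disjoint clusters.*

This is the quantitative form of Hartigan consistency. The requirement becomes stronger as $\epsilon$ decreases.

## 3.3 Intuition

The following heuristics are not used in the proofs. A valley of depth $\delta$ in a Lipschitz density can have width $\delta$. Detecting it from exact data requires $n\delta^{D+2}\gtrsim\ell$. Placing every series on the correct side requires $m\delta^3\gtrsim\ell$. These conditions give $r_1$ and $r_3$.

The valley can be filled by moving the nearby points a distance of only $\delta^2$. Smoothing bias must therefore be as small as $\delta^2$, which explains the exponent $1/6$ in (1). A time window of length $\delta^2$ may be too short to locate any single series. However, the $n\delta^D$ series near a given point together have $nm\delta^{D+2}$ observations in that window. These determine their average bias to precision $\delta^2$ once $nm\delta^{D+6}\gtrsim\ell$, which gives $r_2$.

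The term $r_4$ arises because dependence between many time scales can move mass while remaining almost invisible.

# 4. Setup

Let $f_1,\dots,f_n:[0,1]\to[0,1]^s$ be i.i.d. random functions, with $n\ge2$. Let $x_i\in[0,1]^D$ list the values of $f_i$ at the times $0,\frac1d,\dots,\frac{d-1}d$. A coordinate $a\in\{1,\dots,D\}$ specifies a component and an evaluation time. We write $f_{ia}(u)$ for that component at *offset* $u$ after that time, so that $x_{ia}=f_{ia}(0)$. Coordinate 1 is the first component at time 0. For fixed $l_f,l_p,\sigma>0$ and $0<\omega\le1/d$, we assume the following.

- **(A1)** $|f_{ia}(u)-x_{ia}|\le l_fu$ for $0\le u<\omega$.
- **(A2)** $x_i$ has a density $p$ that is $l_p$-Lipschitz on $\mathbb R^D$. Since $p$ vanishes outside the cube, $p\le l_p$.
- **(A3)** We observe $f_i(j/m_i)+\varepsilon_{ij}$ for $j=1,\dots,m_i$, where $m_i\ge m$. The scalar errors are independent of each other and of the curves, and each satisfies $\mathbb Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all $t$.

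Assumption (A1) is a uniform version of Waltz's assumption of right-continuous, piecewise Lipschitz curves. We shift his evaluation times by $1/d$ so that each has data to its right. Assumption (A3) covers his centred bounded errors, and also Gaussian ones. His mixture and unimodality assumptions are not needed.

# 5. Results

## 5.1 A bias-corrected DBSCAN

Fix a radius $\delta$ and a constant $B_0$. Set

$$h=m^{-1/3},\qquad\eta=h/\delta,\qquad\Lambda=\log(1/\delta),\qquad K(v)=\prod_{a=1}^D\frac3{2\pi}\Big(\frac{\sin v_a}{v_a}\Big)^4 .$$

The kernel $K$ is a probability density. For each order $k\ge1$ define

$$\beta_k=\sqrt k+\frac\Lambda k,\qquad N_k=\frac{(B_0\eta)^k\beta_k^{k-1}}{\delta\,k!},\qquad J_k=\lfloor\log_2N_k\rfloor .$$

The following averages are formed from series $i$, one coordinate at a time. The pilot $\tilde x_i\in\mathbb R^D$ is the average of the observations with offset in $(h,2h]$. For $0\le j\le J_k$, split the observations with offset in $(2^{-j-1}h,2^{-j}h]$ into $k$ fixed groups whose sizes differ by at most one. Let $\bar y_j^{k,q}\in\mathbb R^D$ be the average of group $q$. Put $\bar y^{k,q}_{-1}=\tilde x_i$ and

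$$\Delta_j^{k,q}=\big(\bar y_j^{k,q}-\bar y_{j-1}^{k,q}\big)/h .$$

Series $i$ contributes to the density estimate at $x$ through

$$T_i(x)=\delta^{-D}K\Big(\frac{\tilde x_i-x}\delta\Big)+\delta^{-D}\sum_{k\ge1}\frac{\eta^k}{k!}\sum_{j_1+\dots+j_k\le J_k}\nabla^kK\Big(\frac{\tilde x_i-x}\delta\Big)\big[\Delta_{j_1}^{k,1},\dots,\Delta_{j_k}^{k,k}\big].\tag{3}$$

The inner sum is empty if $J_k<0$.

**Definition 5.1.1** *(Bias-corrected DBSCAN).*

1. *Split the series into blocks whose sizes differ by at most one. The number of blocks is the smallest odd integer that is at least $24\ell$. For $z$ in the grid $\delta\mathbb Z^D\cap[0,1]^D$, let $\hat p(z)$ be the median of the block averages of $T_i(z)$.*
2. *Let $\hat x_i$ be the average of the observations with offset in $(0,r_3]$. Let $\hat p_i$ be the value of $\hat p$ at a grid point nearest to $\hat x_i$.*
3. *At level $\lambda>0$, call $i$ a core point if $\hat p_i\ge\lambda$. Join core points $i,j$ if $\|\hat x_i-\hat x_j\|\le5\delta$. The clusters at level $\lambda$ are the components of this graph.*

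The graphs are nested, so their components form a hierarchy.

## 5.2 The rate of Hartigan consistency

The correction keeps the bias at the order of a kernel estimate computed from the unobserved points.

**Lemma 5.2.1.** *There are constants $B_0,\delta_0,C,C_0$ such that, if $\delta\le\delta_0$ and $m\delta^3\ge\Lambda$, then (3) is a well-defined finite sum and, for every $x$,*

$$|\mathbb ET_i(x)-p(x)|\le C\delta,\qquad\mathbb ET_i(x)^2\le\frac C{\delta^D}\left(1+\frac1{m\delta^4}\exp\Big\{C_0\Big(\frac{\Lambda^2}{m\delta^3}\Big)^{1/4}\Big\}\right).$$

This yields the main upper bound.

**Theorem 5.2.1.** *Assume (A1)–(A3). There are constants $C_1,C,\rho_0$ such that the following holds when $\rho\le\rho_0$. Run the algorithm with $\delta=C_1\rho$, and put $\epsilon=C\rho$. With probability at least $1-3/n$, for all $\lambda>0$ and all $i,j$:*

1. *If $x_i,x_j$ lie in one component of $L(\lambda+\epsilon)$, then $i,j$ lie in one cluster at level $\lambda$.*
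2. *If $i,j$ lie in one cluster at level $\lambda$, then $x_i,x_j$ lie in one component of $L(\lambda-\epsilon)$.*

*On this event the hierarchy is $2\epsilon$-accurate.*

Statements 1 and 2 also bound the merge distortion of Eldridge *et al.* (2015) by $\epsilon$. The restriction $\rho\le\rho_0$ loses nothing, since every hierarchy is $l_p$-accurate.

## 5.3 Lower bounds

In this subsection $m_i=m$, the errors are $N(0,\sigma^2)$, and $l_p$ is at least a constant depending only on $D$. Some such condition is needed for (A2) to admit any density.

**Theorem 5.3.1.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $m\ge1$ and every method that produces a hierarchy, there is a law of the curves satisfying (A1) and (A2) under which*

$$\mathbb P\big(\text{the hierarchy is }c\min\{\rho,1\}\text{-accurate}\big)\le\tfrac12 .$$

Hence $\min\{\rho,1\}$ is the minimax rate. The curves in the proof are right-continuous and piecewise $l_f$-Lipschitz.

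Say that a method *smooths first* if it sees each series only through one weighted average per coordinate. The weights are deterministic, non-negative, common to all series, sum to one, and are supported on offsets in $[0,1/d)$. Let $\gamma$ be the weighted mean offset for coordinate 1. For the one-sided Nadaraya–Watson estimator, $\gamma$ has the order of the bandwidth.

**Theorem 5.3.2.** *For methods that smooth first, Theorem 5.3.1 also holds with $\rho$ replaced by*

$$\max\Big\{\sqrt\gamma,\sqrt{\ell/(m\gamma)}\Big\}\ \ge\ (\ell/m)^{1/4}.$$

With Waltz's bandwidth $\gamma\asymp(\log m/m)^{1/3}$, this shows that the exponent $1/6$ in (1) cannot be improved for his procedure.

# 6. Practical considerations for the choice of $m$

For $m=n^\theta$, formula (2) reads as follows.

| Length of the series | Minimax rate |
|---|---|
| $0<\theta<\frac3{D+3}$ | $(\log n/m)^{1/3}$ |
| $\theta=\frac3{D+3}$ | $m^{-1/3}(\log n)^{2/3}(\log\log n)^{-4/3}$ |
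| $\frac3{D+3}<\theta<\frac4{D+2}$ | $(\log n/(nm))^{1/(D+6)}$ |
| $\theta\ge\frac4{D+2}$ | $(\log n/n)^{1/(D+2)}$ |

This improves on (1) by a power of $n$ for every $0<\theta<6/(D+2)$. It improves on all methods that smooth first by a power of $n$ for every $0<\theta<4/(D+2)$.

Since $(r_1/r_2)^{D+6}=mr_1^4$ and $r_3,r_4\le\bar r$, the noiseless rate is attainable if and only if $m\gtrsim(n/\log n)^{4/(D+2)}$. In the third row only the total number $nm$ of records matters. Within that range, more series and longer series are equally valuable.

# 7. Conclusion and Discussion

For Lipschitz curves and densities, (2) is the exact order of precision with which noisy time series can be clustered. When the series are short, attaining it requires information that smoothing discards.

Our lower bounds use Gaussian errors and range over all Lipschitz densities. We make no claim of optimality for a particular bounded error law, or under further shape constraints. The dimension is fixed, and the tuning uses bounds on the model constants. Adaptive tuning, higher smoothness and serially dependent errors remain open.

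# Proofs

### Lemma 5.2.1

The hypothesis gives $\eta^3\Lambda\le1$, and so $\eta\le1$. We use $k!\ge(k/e)^k$ and

$$(y/k^t)^k\le\exp(ty^{1/t})\qquad(y,t>0).\tag{4}$$

The constant $B_0$ is fixed in Step 3, and $\delta_0$ is chosen afterwards.

**Step 1: the sum is well defined.** We have $2h\le2\delta<\omega$ and

$$N_k\le\frac\eta\delta\Big(eB_0\big(k^{-1/2}+\Lambda k^{-2}\big)\Big)^k .$$

For $k>\Lambda$ this is at most $e^\Lambda(2eB_0/\sqrt\Lambda)^k<1$. So only orders $k\le\Lambda$ occur in (3). For every $k$, (4) gives $N_k\le C\eta\delta^{-1}e^{C\sqrt\Lambda}\le\eta\delta^{-3/2}$, and hence $J_k+1\le4\Lambda$.

For $0\le j\le J_k$ it follows that $mh2^{-j-1}\ge m\delta^{5/2}/2\ge\Lambda\ge k$. Each group therefore has at least $mh2^{-j-2}/k$ observations. Since $mh^3=1$, every coordinate satisfies

$$\operatorname{Var}\big(\bar y^{k,q}_{j,a}/h\mid f_i\big)\le4\sigma^2k2^j.\tag{5}$$

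**Step 2: auxiliary bounds.** Let $R=1+\|\tilde x_i-x_i\|/h$. Each coordinate of the pilot has bias at most $2l_fh$, and sub-Gaussian noise with variance parameter at most $2\sigma^2h^2$. Thus

$$\mathbb E[R^t\mid f_i]^{1/t}\le C\sqrt t\qquad(t\ge1).\tag{6}$$

Let $\Psi(v)=\prod_a(1+|v_a|)^{-4}$. For complex $z$ we have $|\sin z/z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$. Cauchy's estimate on a polydisc of radius $k$ then bounds each partial derivative of $K$ of order $k\ge1$ at a real point $v$ by $C^k\Psi(v)$. Also $K\le C\Psi$. Writing $\Psi_i=\Psi((x_i-x)/\delta)$, and using $\eta\le1$ and $p\le l_p$,

$$\Psi\big((\tilde x_i-x)/\delta\big)\le R^{4D}\Psi_i,\qquad\mathbb E\Psi_i^2\le\mathbb E\Psi_i\le C\delta^D.\tag{7}$$

For $\Gamma\ge1$ and an integer $t\ge0$, let $\Sigma_k(t,\Gamma)=\sum_{|\mathbf j|=t}\Gamma^{\#\{q:j_q=0\}}$, the sum being over $k$-tuples. Put $\tau=\frac12\min\{1,k/\Lambda\}$. The last index is determined by the others, which sum to at most $t$. Hence

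$$\Sigma_k(t,\Gamma)\le\Gamma e^{\tau t}\Big(\Gamma+\sum_{j\ge1}e^{-\tau j}\Big)^{k-1}\le\Gamma e^{\tau t}\big(\Gamma+2+2\Lambda/k\big)^{k-1}.\tag{8}$$

By Step 1, $\tau(J_k+1)\le2k$.

**Step 3: the bias.** Condition on $\mathcal G=\sigma(f_i,\tilde x_i)$. For this step, set $\bar y_j^{k,q}=x_i$ for all $j\ge0$ with $j>J_k$. Let $\theta_j^{k,q}=\mathbb E[\Delta_j^{k,q}\mid\mathcal G]$. Telescoping and (A1) give

$$\sum_{j\ge0}\theta_j^{k,q}=\frac{x_i-\tilde x_i}h,\qquad\|\theta_0^{k,q}\|\le CR,\qquad\|\theta_j^{k,q}\|\le C2^{-j}\quad(j\ge1).\tag{9}$$

For fixed $k$, the sequences $(\Delta_j^{k,q})_j$, $q=1,\dots,k$, are conditionally independent. So $\mathbb E[T_i(x)\mid\mathcal G]$ is (3) with $\theta$ in place of $\Delta$. Without the restriction $|\mathbf j|\le J_k$, this would be the Taylor series of the entire function $K$, with sum $\delta^{-D}K((x_i-x)/\delta)$.

By (7) and (9), the omitted terms of order $k$ total at most

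$$\delta^{-D}\Psi_iR^{4D}\frac{(C\eta)^k}{k!}\sum_{t\ge0,\ t>J_k}2^{-t}\Sigma_k(t,R).$$

Whatever the sign of $J_k$, we have $\sum_{t>J_k}(e^\tau/2)^t\le6(e^\tau/2)^{J_k+1}\le6e^{2k}/N_k$. By (6) and the Cauchy–Schwarz and Minkowski inequalities,

$$\mathbb E\big[R^{4D+1}(R+2+2\Lambda/k)^{k-1}\mid f_i\big]\le C^k\beta_k^{k-1}.$$

With (7) and (8), the omitted terms of order $k$ thus have expected size at most

$$\frac{(C_*\eta)^k\beta_k^{k-1}}{k!\,N_k}=\delta\,(C_*/B_0)^k,$$

where $C_*$ does not depend on $B_0$. Take $B_0=2C_*$, so that these bounds sum to $\delta$. Finally, by (A2), $\mathbb E\,\delta^{-D}K((x_i-x)/\delta)$ is within $l_p\delta\int\|v\|K(v)\,dv$ of $p(x)$.

**Step 4: the second moment.** Fix $k$ with $J_k\ge0$, so that $k\le\Lambda$. Given $\mathcal G$, the averages $\bar y_j^{k,q}$ are independent across $j$. For real $c_0,\dots,c_{J_k}$, summation by parts, (5) and (9) give

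$$\mathbb E\Big[\Big(\sum_jc_j\Delta^{k,q}_{j,a}\Big)^2\Bigm|\mathcal G\Big]\le Ck\Big(\Gamma c_0^2+\sum_{j\ge1}2^jc_j^2\Big),\qquad\Gamma=1+R^2/k.$$

So the conditional second-moment matrix of $(\Delta_{j,a}^{k,q})_j$ is dominated by $Ck\operatorname{diag}(\Gamma,2,4,\dots)$ in the positive semidefinite order. Kronecker products of positive semidefinite matrices preserve this order. By independence across $q$ and by (8), for any coordinates $a_1,\dots,a_k$,

$$\mathbb E\Big[\Big(\sum_{|\mathbf j|\le J_k}\prod_q\Delta^{k,q}_{j_q,a_q}\Big)^2\Bigm|\mathcal G\Big]\le(Ck)^k\sum_{t=0}^{J_k}2^t\Sigma_k(t,\Gamma)\le C^kN_kR^2(R^2+\Lambda)^{k-1}.$$

Let $T_{ik}$ be the term of order $k$ in (3). Sum over the $D^k$ choices of coordinates, and use (6), (7) and $k\le\Lambda$. This gives

$$\mathbb ET_{ik}^2\le\delta^{-D}\frac{C^k\eta^{2k}}{(k!)^2}N_k\Lambda^{k-1}\le\frac{\delta^{-D}}{m\delta^4}\cdot\frac{C^k(\eta^3\Lambda\beta_k)^{k-1}}{(k!)^3}.$$

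Put $z=\eta^3\Lambda^2=\Lambda^2/(m\delta^3)$. Then $\eta^3\Lambda\beta_k\le\sqrt k+z/k$. By (4), the last fraction is at most

$$(C/k^{5/2})^k+(Cz/k^4)^k\le C\,4^{-k}\exp(C_0z^{1/4}).$$

The term of order zero has second moment at most $C\delta^{-D}$, by (6) and (7). Minkowski's inequality completes the proof. ∎

### Theorem 5.2.1

We choose $C_1\ge1$ large and then $\rho_0$ small. The latter forces $n$ to be large. Since $\delta\ge\max\{r_1,r_3\}$, we have $\Lambda\le\ell\le m\delta^3$, and Lemma 5.2.1 applies. We show that each of three events has probability at least $1-1/n$.

**(a) $\|\hat x_i-x_i\|\le\delta$ for all $i$.** Each coordinate has bias at most $l_fr_3$ and averages at least $mr_3/2$ errors. Its noise exceeds $tr_3$ in absolute value with probability at most $2n^{-t^2/(4\sigma^2)}$. A union bound gives (a) when $C_1$ is large.

**(b) $|\hat p(z)-p(z)|\le C\delta$ on the grid.** Let $\mathcal V$ be the second-moment bound of Lemma 5.2.1. Then

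$$\frac{\ell\mathcal V}{n\delta^2}\le C\Big(\frac{r_1}\delta\Big)^{D+2}+C\Big(\frac{r_2}\delta\Big)^{D+6}\exp\big\{C_0(\bar r/\delta)^{3/4}\big\}.$$

Let $y=\bar r/r_2$ and take $C_1\ge C_0^{4/3}$. Since $\delta\ge C_1r_4$, the exponential is at most $e^H=e+y$. Also $r_2/\delta\le\min\{1,\log^{4/3}(e+y)/y\}$. The right side is therefore bounded by a constant.

By Chebyshev's inequality and the bias bound, each block average is within $C\delta$ of $p(z)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-24\ell/8}=n^{-3}$. The grid has at most $(2/\delta)^D\le n$ points.

**(c) Every $x$ with $p(x)\ge(l_p+1)\delta$ is within $\delta$ of some $x_i$.** Partition $[0,1]^D$ into at most $C\delta^{-D}$ equal cubes of diameter at most $\delta$. A cube containing such an $x$ has mass at least $c'\delta^{D+1}$. It is empty with probability at most $\exp(-c'n\delta^{D+1})\le\exp(-c'\ell/\delta)$. A union bound gives (c).

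Suppose now that all three events hold. By (a) and (b), $|\hat p_i-p(x_i)|\le C'\delta$ for all $i$ and a constant $C'$. Put $\epsilon=(C'+7l_p+1)\delta$.

If $x_i,x_j$ lie in one component of $L(\lambda+\epsilon)$, they are joined within it by a finite chain with steps at most $\delta$. By (c), each intermediate point can be replaced by a sample point within $\delta$ of it. All the resulting indices are core points at level $\lambda$. By (a), consecutive estimates are at most $5\delta$ apart. This proves statement 1.

Conversely, a path in the graph at level $\lambda$ gives a polygonal path through the corresponding points $x_i$. Its edges have length at most $7\delta$, and $p\ge\lambda-C'\delta$ at its vertices. It therefore lies in $L(\lambda-\epsilon)$, which proves statement 2.

Finally, let $A,A'$ be $2\epsilon$-separated, with $\lambda'=\inf_{A\cup A'}p$. Then $\lambda'>2\epsilon$, because $L(\lambda)=\mathbb R^D$ for $\lambda\le0$. At level $\lambda'-\epsilon$, statement 1 puts the indices of each set in one cluster, and statement 2 shows that the two clusters differ. ∎

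### Two auxiliary lemmata for Section 5.3

Write $x=(x_1,x')$ for the first and the remaining coordinates of a generic point. Let $\zeta$ be the trapezoidal density with support $[\frac18,\frac78]$ that equals $\frac85$ on $[\frac14,\frac34]$. Let $o=(\frac12,\dots,\frac12)\in\mathbb R^{D-1}$ and

$$\psi(x')=\min\{1,(2-\|x'-o\|/\delta)_+\},\qquad\pi(x)=Z^{-1}\big(1+\delta\psi(x')\big)\prod_a\zeta(x_a),$$

where $Z\in[1,1+\delta]$ normalises $\pi$. If $D=1$, set $\psi=1$ and omit $x'$. Let $V=\lfloor1/(5\sqrt\delta)\rfloor$ and $z_v=\frac25+v\sqrt\delta$.

Consider a $C^1$ function $G$ of integral zero with

$$\operatorname{supp}G\subset\Big[-\frac1{8\sqrt\delta},\frac1{8\sqrt\delta}\Big],\qquad\|G\|_\infty,\|G'\|_\infty\le6\delta,\qquad\min G\le-\delta.\tag{10}$$

Let $\bar\zeta$ be a mixture of translates of $\zeta$ by at most $\delta$. For $v=1,\dots,V$, define

$$p_v(x)=Z^{-1}\big(1+\delta\psi(x')\big)\Big[\bar\zeta(x_1)+\tfrac85\psi(x')G\Big(\frac{x_1-z_v}\delta\Big)\Big]\prod_{a\ge2}\zeta(x_a).\tag{11}$$

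Define also

$$p_*(x)\propto\big(1-(\delta-|x_1-\tfrac12|)_+\big)\prod_a\zeta(x_a).$$

For small $\delta$, these are densities on the cube whose Lipschitz constants are bounded in terms of $D$. They therefore satisfy (A2).

**Lemma A.** *Let $\delta$ be below a small constant depending on $D$, and let $n\delta^{D+1}\ge1$. Under hypothesis $v$, let $x_i\sim p_v$, and let the method see i.i.d. records with law $P_v$. Suppose that record $i$ includes a point $b_i$ with $b_i'=x_i'$ and $|b_{i1}-x_{i1}|\le\delta$. Suppose also that $n\,\mathrm{KL}(P_v\|P_0)\le\frac18\log V$ for some $P_0$ and all $v$. Then, under some hypothesis, the method is $\delta$-accurate with probability at most $1/2$.*

*Proof.* Let $\lambda_0=(8/5)^D/Z>1$. The density $p_v$ equals $\lambda_0(1+\delta)$ on

$$A_v=[\tfrac13,z_v-\tfrac14\sqrt\delta]\times B(o,\delta)\quad\text{and}\quad A_v'=[z_v+\tfrac14\sqrt\delta,\tfrac23]\times B(o,\delta).$$

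On a hyperplane between them where $G\le-\delta$, we have $p_v\le\lambda_0(1+\delta\psi)(1-\delta\psi)\le\lambda_0$. So $A_v$ and $A_v'$ are $\delta$-separated.

For $t=0,\dots,V$, let $i_t$ be the first index with $|b_{i1}-z_t-\frac12\sqrt\delta|\le2\delta$ and $b_i'\in B(o,\delta)$. Under each hypothesis, all these indices exist except with probability at most $(V+1)e^{-c'n\delta^D}\le\frac14$. Let $E_v$ be the event that they exist and that $\{i_0,\dots,i_{v-1}\}$ and $\{i_v,\dots,i_V\}$ are contained in disjoint clusters. Under hypothesis $v$, their existence and $\delta$-accuracy together imply $E_v$.

The events $E_v$ are disjoint. Indeed, if $v<v'$, then $E_v$ gives a cluster containing $i_v$ and $i_V$ but not $i_0$, while $E_{v'}$ gives one containing $i_0$ and $i_v$ but not $i_V$. These cannot belong to one hierarchy. Fano's inequality now gives

$$\frac1V\sum_vP_v^{\otimes n}(E_v)\le\frac{n\max_v\mathrm{KL}(P_v\|P_0)+\log2}{\log V}\le\frac14 .$$

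Adding the two bounds proves the lemma. □

**Lemma B.** *Let $n^{-1/2}\le\delta\le1/24$ and $x_i\sim p_*$. Let $\varsigma_i$ be independent uniform signs, and $b_i=x_i-2\delta\varsigma_ie_1$. Suppose the method sees $b_i$ and $\varsigma_i\nu+N(0,I)$, where $\nu$ is a fixed vector with $\|\nu\|^2\le\ell/4$. For large $n$, it is $\delta$-accurate with probability at most $1/2$.*

*Proof.* Let $A$ and $A'$ be the parts of $[\frac14,\frac34]^D$ with $x_1\le\frac12-\delta$ and $x_1\ge\frac12+\delta$. On them, $p_*$ is a constant greater than 1. On the hyperplane $x_1=\frac12$ it is at most $1-\delta$ times that constant. So they are $\delta$-separated.

Let $\mathcal I$ be the set of $i$ with $b_i\in[\frac14,\frac34]^D$ and $|b_{i1}-\frac12|\le\delta$. Each $i$ belongs to $\mathcal I$ with probability at least $c'\delta$. For $i\in\mathcal I$, the sign $\varsigma_i$ is uniform given $b_i$, and $x_i$ lies in $A'$ or $A$ according as $\varsigma_i=1$ or $-1$. The Bayes error for this sign is $\Phi(-\|\nu\|)\ge c'e^{-\|\nu\|^2}\ge c'n^{-1/4}$, where $\Phi$ is the standard normal distribution function.

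By independence, any single guess of $\{i\in\mathcal I:\varsigma_i=1\}$ is correct with probability at most $(1-c'\delta n^{-1/4})^n$. If the hierarchy is accurate, this set is $\emptyset$, $\mathcal I$, or the intersection of $\mathcal I$ with a cluster. Accuracy therefore has probability at most $(2n+2)\exp(-c'n^{1/4})$. □

### Theorem 5.3.1

Put $\delta=c\min\{\rho,1\}$, so that $\delta\ge cr_1$. We fix $c$ small and then take $n$ large. All limits below are uniform in $m$.

For $b\in\mathbb R^D$ and an $l_f$-Lipschitz function $\phi$, define the curve $f[b,\phi]$ as follows. Take the right-continuous step function that has the values $b$ at the evaluation times and jumps only at those times. Then add $\phi$ to its first component on the first step. This curve satisfies (A1) and flattens to $b+\phi(0)e_1$. All curves used below have values in $[0,1]^s$.

We reveal $b_i$ to the method, which can only help it. Apart from independent noise, the record of a series is then $(b,\xi)$, where

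$$\xi=\mu(\phi)+N(0,I),\qquad\mu(\phi)=\big(\phi(j/m)/\sigma\big)_{j\ge1},$$

and $j/m$ ranges over the first step.

**Step 1: the case $\rho=r_3$.** With the variables of Lemma B, take $f_i=f[b_i,\varsigma_i\phi]$, where $\phi(t)=(2\delta-l_ft)_+$. Then $\|\mu(\phi)\|^2\le8m\delta^3/(l_f\sigma^2)\le\ell/4$ for small $c$. Lemma B applies.

**Step 2: reduction of the other cases.** If $\rho=r_4$, then $r_4\ge r_3$ gives $H\le\ell^{1/4}$, and $r_4\le e^Hr_2$. So in all the remaining cases $\delta\le n^{-1/(D+7)}$, and $\log V\ge\ell/(3D+21)$.

For an integer $Q\ge1$, let $\chi$ be the indicator of $\{|t|\le Q(Q+1)+7\}$, convolved $Q+1$ times with the uniform density on $[-Q,Q]$. It is even, takes values in $[0,1]$, equals 1 on $[-7,7]$, and vanishes outside $[-11Q^2,11Q^2]$. It satisfies $\|\chi^{(q)}\|_\infty\le Q^{-q}$ for $q\le Q$. The odd function $g(t)=\chi(t)\sin t$ therefore has

$$|g|\le1,\qquad\|g^{(q)}\|_\infty\le(1+1/Q)^q\le e\quad(q\le Q).$$

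We will choose a random pair $(\phi,W)$ with $|\phi|\le\delta$ and $|W|\le1$. Under the reference law, $b\sim\pi$ is independent of this pair, and expectations below refer to this law. Under hypothesis $v$, multiply the joint law by

$$1+W\psi(b')\,g\big((b_1-z_v)/\delta\big).$$

This gives a probability law, since $g$ is odd and $\pi$ is constant in $b_1$ where the perturbation is non-zero. The flattening of $f[b,\phi]$ then has density (11), with

$$G(t)=\mathbb E[Wg(t-S)],\qquad S=\phi(0)/\delta .$$

The record $(b,\xi)$ has likelihood ratio $1+\psi g\,\mathbb E[W\mid\xi]$. Bounding KL by the chi-square divergence,

$$\mathrm{KL}(P_v\|P_0)\le CQ^2\delta^D\mathcal J,\qquad\mathcal J=\mathbb E\big[\mathbb E[W\mid\xi]^2\big].\tag{12}$$

By Lemma A, it suffices to verify (10) and to show that $n\,\mathrm{KL}(P_v\|P_0)\le Cc\,\ell$, with $C$ independent of $c$.

If $\rho=r_1$, take $Q=1$, $\phi=0$ and $W=2\delta$. Then $G=2\delta g$ satisfies (10), and $n\,\mathrm{KL}\le Cn\delta^{D+2}=Cc^{D+2}\ell$.

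**Step 3: a multiscale curve for $\rho=r_2$ and $\rho=r_4$.** Take $k=1$ if $\rho=r_2$, and $k=1+\lceil H\rceil\le3H$ otherwise. Put

$$Q=4k+1,\qquad J=\lceil\tfrac12\log_2(1/\delta)\rceil,\qquad M=\binom{J+k-1}{k-1}.$$

Define $\alpha>0$ and $\kappa$ by

$$\frac{\alpha^k}{k!}\,2^{-k-J}M=2\delta,\qquad\kappa=\frac{12\alpha^3m\delta^3}{l_f\sigma^2}.\tag{13}$$

We have $k\le3\ell^{1/4}$, $\ell/(2D+14)\le J\le\ell$, and $\alpha\le8k\delta^{1/(2k)}\le\exp(-c'\ell^{3/4})$. It follows that $k\le J$ and

$$2^k(J+1)\alpha\to0,\qquad(2\alpha)^{4k}=o(\delta),\qquad(J+1)\kappa\to0.\tag{14}$$

For the last limit when $\rho=r_4$, use $m\delta^3\le\ell^2$. When $\rho=r_2$, use $\alpha\le8\sqrt\delta$ and $m\delta^4\le mr_2^4=(r_1/r_2)^{D+2}\le1$.

For $0\le j\le J$, let $h_j=\alpha\delta2^{-j}/l_f$. Let $\varphi_j$ equal $\alpha\delta2^{-j}$ on $[0,h_j]$, decrease linearly to zero on $[h_j,2h_j]$, and vanish afterwards. With independent uniform angles $\vartheta,\vartheta'$, set

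$$U_j=\cos(\vartheta+j\vartheta'),\qquad W=\cos(k\vartheta+J\vartheta'),\qquad\phi=\sum_{j=0}^JU_j\varphi_j .$$

The sloping parts of the $\varphi_j$ do not overlap, so $\phi$ is $l_f$-Lipschitz. Also $|\phi|\le2\alpha\delta\le\delta$ and $S=\alpha\sum_j2^{-j}U_j$.

Expanding the cosines in exponentials gives, for $\mathbf j\in\{0,\dots,J\}^q$,

$$\mathsf m_{\mathbf j}:=\mathbb E[WU_{j_1}\cdots U_{j_q}]=2^{-q}\,\#\Big\{\varsigma\in\{\pm1\}^q:\sum_i\varsigma_i=k,\ \sum_i\varsigma_ij_i=J\Big\}\in[0,1].$$

For $\theta\ge1$, put $\Xi_q(\theta)=\sum_{\mathbf j}2^{-\theta|\mathbf j|}\mathsf m_{\mathbf j}$. Then $\Xi_q(\theta)=0$ for $q<k$, and

$$\Xi_k(\theta)=2^{-k-\theta J}M,\qquad\Xi_q(\theta)\le2^{-\theta J}M(J+1)^{q-k}\quad(q\ge k).\tag{15}$$

The equality holds because all signs are positive when $q=k$. For the inequality, fix a sign pattern and select $k$ positions with positive sign. Fix the other $q-k$ indices, in at most $(J+1)^{q-k}$ ways. If the indices with negative sign sum to $t$, then $|\mathbf j|=J+2t$. The selected indices must have a prescribed sum of at most $J+t$. Since $k\le J$, this leaves at most $\binom{J+t+k-1}{k-1}\le2^tM$ choices. As $2^t2^{-2\theta t}\le1$, averaging over the sign patterns proves (15).

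**Step 4: the valley.** Expand $g(t-S)$ about $t$ through order $4k-1$. The remainder is at most $e(2\alpha)^{4k}=o(\delta)$, and $\mathbb E[WS^q]=\alpha^q\Xi_q(1)$. The terms of $G$ with $q<k$ vanish. By (13) and (15), the term $q=k$ is $(-1)^k2\delta g^{(k)}(t)$. By (14) and (15), the higher terms total at most

$$2e\delta\,2^k\sum_{i\ge1}\big(\alpha(J+1)\big)^i=o(\delta).$$

The same argument applies to $g'$. Hence, uniformly,

$$G=(-1)^k2\delta g^{(k)}+o(\delta),\qquad G'=(-1)^k2\delta g^{(k+1)}+o(\delta).$$

Since $g=\sin$ on $[-7,7]$, and $G$ vanishes for $|t|>11Q^2+1$, condition (10) holds for large $n$.

**Step 5: the information in a record.** For $j\le j'$, at most $2mh_{j'}$ sampling times lie in the support of $\varphi_{j'}$. The vectors $\nu_j=2^{3j/2}\mu(\varphi_j)$ therefore satisfy

$$0\le\langle\nu_j,\nu_{j'}\rangle\le\tfrac\kappa6\,2^{-|j-j'|/2}.$$

Summing along rows shows that their Gram matrix has norm at most $\kappa$. Write $\mu=\mu(\phi)=\sum_j2^{-3j/2}U_j\nu_j$. Then $\mathbb E\mu=0$ and $\|\mu\|^2\le2\kappa\le1$. Taking Kronecker powers of the Gram matrix, and using $\mathsf m_{\mathbf j}^2\le\mathsf m_{\mathbf j}$,

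$$\big\|\mathbb E[W\mu^{\otimes q}]\big\|^2\le\kappa^q\,\Xi_q(3).$$

The density of $\xi$ relative to $N(0,I)$ is $\mathbb E_\mu\exp(\langle\mu,\xi\rangle-\|\mu\|^2/2)$. By Jensen's inequality it is at least $e^{-1/2}$. Let $(W',\mu')$ be an independent copy of $(W,\mu)$. Gaussian integration, (14) and (15) give

$$\mathcal J\le e^{1/2}\,\mathbb E\big[WW'e^{\langle\mu,\mu'\rangle}\big]=e^{1/2}\sum_{q\ge k}\frac{\|\mathbb E[W\mu^{\otimes q}]\|^2}{q!}\le\frac{4\kappa^k2^{-3J}M}{k!}.$$

Substituting (13) yields $\mathcal J\le32\delta^3(Cm\delta^3)^k(k!)^2/M^2$. Now use $M\ge J^{k-1}/k!$, $k!\le k^{k-1}$ and $Q^2\le C^k$ in (12). For a constant $C_2$ independent of $c$,

$$n\,\mathrm{KL}(P_v\|P_0)\le C_2\,\ell\,\Big(\frac\delta{r_2}\Big)^{D+6}\Big(C_2k^4\frac{\delta^3}{\bar r^3}\Big)^{k-1}.$$

If $\rho=r_2$, the right side equals $C_2c^{D+6}\ell$. If $\rho=r_4$, then $\delta/r_2\le ce^H$ and $k-1\ge H$. For small $c$ we also have $C_2k^4\delta^3/\bar r^3\le81C_2c^3\le e^{-(D+6)}$. The right side is again at most $C_2c^{D+6}\ell$, and Lemma A completes the proof. ∎

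### Theorem 5.3.2

If the maximum in the statement is at most $r_1$, apply Theorem 5.3.1. Otherwise, use whichever of the following constructions corresponds to the larger term. In either one $\delta\ge cr_1$, so the size conditions of Lemmata A and B hold for small $c$ and large $n$.

**The variance term.** Let $\delta=c\min\{1,\sqrt{\ell/(m\gamma)}\}$. With the variables of Lemma B, take $f_i=f[x_i,0]$ and reveal $b_i$. Let $w_j$ be the weight at offset $j/m$ in coordinate 1. By Markov's inequality, at least half of the weight lies on $1\le j\le2m\gamma$. The Cauchy–Schwarz inequality then gives $\sum_jw_j^2\ge1/(8m\gamma)$.

The only further information about $\varsigma_i$ is the first smoothed coordinate minus $b_{i1}$, which equals $2\delta\varsigma_i+N(0,\sigma^2\sum_jw_j^2)$. Lemma B applies with $\nu^2\le32\delta^2m\gamma/\sigma^2\le\ell/4$.

**The bias term.** Let $\delta=c\sqrt\gamma$. Draw $x_i$ from (11) with $\bar\zeta=\zeta$ and $G=2\delta g$, where $Q=1$. Define

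$$\Theta(x)=\delta\,\psi(x')\int_{-\infty}^{(x_1-z_v)/\delta}G(t)\,dt,\qquad b_i=x_i+\Theta(x_i)e_1 .$$

Then $|\Theta|\le44\delta^2\le\delta$. The map $x\mapsto x+\Theta(x)e_1$ is the identity outside a slab on which $\pi$ does not depend on $x_1$. Its Jacobian is $1+\psi G>0$, and $p_v=\pi\cdot(1+\psi G)$. Hence $b_i\sim\pi$ under every hypothesis.

Take $f_i=f[x_i,\phi_i]$ with $\phi_i(t)=\Theta(x_i)t/\gamma$. The slope has absolute value at most $44c^2\le\min\{l_f,1/8\}$, so the curve is admissible. The smoothed vector equals $b_i$ plus independent noise. Its joint law with $b_i$ therefore does not depend on $v$, and Lemma A applies with zero divergence. ∎

# References

Balakrishnan, S., Narayanan, S., Rinaldo, A., Singh, A., Wasserman, L. (2013) Cluster trees on manifolds. *Advances in Neural Information Processing Systems* 26. arXiv:1307.6515.

Cai, T. T. & Yuan, M. (2011) Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *The Annals of Statistics* 39, 2330–2355.

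Castillo, I. & Loubes, J.-M. (2009) Estimation of the distribution of random shifts deformation. *Mathematical Methods of Statistics* 18. arXiv:0812.3253.

Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U. (2014) Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory* 60, 7900–7912.

Eldridge, J., Belkin, M., Wang, Y. (2015) Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *Conference on Learning Theory*.

Ester, M., Kriegel, H.-P., Sander, J., Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. *KDD-96*, 226–231.

Hartigan, J. A. (1981) Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association* 76, 388–394.

Koltchinskii, V. & Li, M. (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

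Lee, J. & Kennedy, E. H. (2026) Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Nemirovsky, A. S. & Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Okui, R. & Yanagi, T. (2020) Kernel estimation for panel data with heterogeneous dynamics. *The Econometrics Journal* 23. arXiv:1802.08825.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2. arXiv:0805.3040.

Smolyak, S. A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* 4, 240–243.

Sriperumbudur, B. & Steinwart, I. (2012) Consistency and rates for clustering with DBSCAN. *Proceedings of Machine Learning Research* 22, 1090–1098.

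Waltz, N. (2024) Time series clustering: consistency of DBSCAN for clustering multivariate time series. arXiv preprint, March 2024.

Wang, D., Lu, X., Rinaldo, A. (2019) DBSCAN: optimal rates for density-based cluster estimation. *Journal of Machine Learning Research* 20, 1–50.
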